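\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cnf}{\texttt{CNF}}
\newcommand{\dnf}{\texttt{DNF}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\re}{Re}

\title{On the Need for Duplicated Inputs in\\ Two-Block Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To show that binarized neural networks are computationally unintelligible, Audemard et al.\ translate \cnf\ formulae into \emph{two-block} networks, which have one fully connected hidden layer and all weights in $\{-1,1\}$. Their translation uses one neuron per clause, but it feeds every feature to the network twice. We determine the worst-case number of hidden neurons that an equivalent two-block network needs when each of the $n$ features is fed once. For \cnf\ formulae with $s$ clauses, $n\le s\le 2^n$, this number is $\exp(\Theta(n^{1/3}\log^{2/3}s))$. For decision trees of polynomial size, it is $\exp(\Theta(n^{1/3}))$. The bounds are unconditional. They imply that a polynomial-size two-block translation that works by repeating inputs must repeat all but $O(\log n)$ features. With a third block, no repetition is needed.
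\end{abstract}

\section{Introduction}

\emph{What does it cost a classifier to ignore a feature?} For a clause, or for a branch of a decision tree, it costs nothing, since the feature is simply not mentioned. An ordinary perceptron gives the feature weight $0$. A binarized neural network (BNN) \cite{Hubara} has no such option. Its weights are $-1$ or $1$, so every non-constant neuron of its first layer depends on every feature.

This difficulty appears in the study of \emph{computational intelligibility} by Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis \cite{Audemard}. They consider nine explanation and verification queries, and show that all nine are tractable for decision trees and {\sf NP}-hard for six other families of classifiers. The hardness results are obtained by translating \cnf\ formulae (or their negations) into each family. Every translation keeps the feature space unchanged, except the one into BNNs. That one produces a network with two blocks, that is, one hidden layer, on $2n$ inputs. Each feature is supplied twice, and a neuron ignores it by giving opposite weights to the two copies.

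The change of feature space matters for the queries. The network has $4^n$ possible inputs, of which only $2^n$ encode instances. Counting its positive inputs, or looking for its closest counterfactual, is therefore not the same problem as for the formula. It is natural to try to improve the translation so that it yields an equivalent two-block network on the original features. Such a network always exists, if exponential width is allowed \cite{Yayla}.

We show that no polynomial translation of this kind exists, and we find the worst-case width up to a constant factor in the exponent. Table~\ref{tab} lists the results. The lower bound $\exp(\Omega(n^{1/3}))$ already holds for a comb-shaped decision tree with at most $n$ leaves, one of the simplest members of the family that offers all nine queries. The upper bounds say that every polynomial-size \cnf\ formula is nevertheless an unweighted vote of $\exp(O(n^{1/3}\log^{2/3}n))$ Hamming balls. They rest on functions that have only low frequencies and yet drop abruptly at one point. To our knowledge, neither a superpolynomial lower bound nor an upper bound of this order was known for these translations.

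\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Classifier over $n$ features} & \textbf{Fed twice} & \textbf{Fed once}\\
\hline\hline
\cnf\ or \dnf, $s$ clauses or terms, $n\le s\le 2^n$ & $\le s$ & $\exp(\Theta(n^{1/3}\log^{2/3}s))$\\
Random forest, $s$ leaves, $n^2\le s\le 2^n$ & $\le s$ & $\exp(\Theta(n^{1/3}\log^{2/3}s))$\\
\hline
Decision tree, $s=(en/r)^r$ leaves, $1\le r\le n$ & $\le s$ & $\exp(\Theta(n^{1/3}r^{2/3}))$\\
Decision tree, $s=n^c$ leaves, $c\ge1$ fixed & $\le s$ & $\exp(\Theta(n^{1/3}))$\\
\hline
\end{tabular}
\caption{Worst-case number of hidden neurons in an equivalent two-block BNN. The middle column follows from the construction of \cite{Audemard}. The last column is proved here.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes notation and introduces a norm on functions of the hypercube. Section~\ref{sec:class} describes the classifiers. Section~\ref{sec:approx} shows that the norm captures the width of two-block BNNs. Section~\ref{sec:results} states and proves the results, then compares them with earlier work. Section~\ref{sec:concl} closes with open questions.

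\section{Formal Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\B=\{0,1\}$. The symbol $\log$ denotes the binary logarithm, $\ii$ is the imaginary unit, and $\ind{P}$ is $1$ if $P$ holds and $0$ otherwise. A \emph{concept} is a function $f:\B^n\to\B$ of the \emph{features} $x_1,\dots,x_n$. A \emph{term} $t$ is a conjunction of literals on distinct features. It has $|t|$ literals, and $u_t(x)$ is the number of them that $x$ falsifies. Thus $t(x)=\ind{u_t(x)=0}$. The Hamming distance is denoted by $\Delta$.

For $a\in\B^n$ and $\theta\in[-\pi,\pi]$, the \emph{atom} with center $a$ and frequency $\theta$ is
\[
\chi_{a,\theta}(x)=e^{\ii\theta\Delta(x,a)}=\prod_{j=1}^n e^{\ii\theta\ind{x_j\ne a_j}}.
\]
The atoms form a compact set. They span all complex functions on $\B^n$, since those of frequency $\pi/2$ are the tensor products of a basis of $\mathbb C^2$. Hence
\[
\norm F=\min\Big\{\sum_l|c_l| \;:\; F=\sum_l c_l\,\chi_{a_l,\theta_l},\ c_l\in\mathbb C\Big\}
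\]
defines a norm. We have $|F(x)|\le\norm F$ for every $x$. The conjugate of an atom is an atom, so $\norm{\re F}\le\norm F$.

Two classical results will be used.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. A sum of $m$ independent variables with values in $[-1,1]$, each of mean at least $\gamma>0$, is nonpositive with probability at most $e^{-m\gamma^2/2}$.
\item \emph{The Paley--Wiener theorem} \cite{PW}. Let $H$ be an entire function that is integrable and square-integrable on $\mathbb R$. Suppose that $|H(u)|=O(e^{(\sigma+\varepsilon)|u|})$ on $\mathbb C$ for every $\varepsilon>0$. Then $H(u)=\int_{-\sigma}^{\sigma}\widehat H(\theta)e^{\ii\theta u}\,d\theta$, where $\widehat H(\theta)=\frac1{2\pi}\int_{\mathbb R}H(u)e^{-\ii\theta u}\,du$.
\end{itemize}

\section{Boolean Classifiers}\label{sec:class}

The families below are those of \cite{Audemard}.

\paragraph{\dnf\ and \cnf\ formulae.}
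A \dnf\ formula is a disjunction of terms. A \cnf\ formula is a conjunction of clauses, and its negation is a \dnf\ formula with at most one term per clause.

\begin{example}\label{ex:run}
The \cnf\ formula $(x_1\vee x_2)\wedge(x_3\vee x_4)$ has seven negative instances. Each of its clauses ignores two features.
\end{example}

\paragraph{Decision Trees and Random Forests.}
A decision tree tests one feature at each internal node and has a class at each leaf. No feature is tested twice on a path, so the path to a leaf is a term. A tree is a \emph{comb} if every internal node has a leaf child. A random forest is a collection of trees, and it accepts an instance when more than half of its trees do.

A \dnf\ formula with $s$ terms, or a tree or forest with $s$ leaves in total, computes a concept of the form
\begin{equation}\label{eq:vote}
f(x)=\mathbf 1\Big[\sum_{l}t_l(x)>\beta\Big],
\end{equation}
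with at most $s$ terms $t_l$ and a half-integer $\beta\in[0,s]$. For trees and forests, the terms are the paths to the leaves labeled $1$.

\paragraph{Binarized Neural Networks.}
A BNN receives each feature in the form $2x_j-1$. An \emph{internal block} multiplies its input by a matrix with entries in $\{-1,1\}$, applies an arbitrary real affine map to each coordinate (bias and batch normalization), and takes signs. The \emph{output block} computes two scores, with weights in $\{-1,1\}$ and real biases, and accepts when the second exceeds the first. A \emph{two-block} BNN has one internal block, whose outputs are its \emph{hidden neurons}, followed by the output block.

For $a\in\B^n$ we have $\sum_j(2a_j-1)(2x_j-1)=n-2\Delta(x,a)$. The possible hidden neurons are therefore the functions $\pm y_{a,\tau}$ with $a\in\B^n$ and $\tau\in\{0,\dots,n\}$, where
\[
y_{a,\tau}(x)=\begin{cases}1&\text{if }\Delta(x,a)\le\tau,\\-1&\text{otherwise.}\end{cases}
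\]
Subtracting the two scores shows that two-block BNNs with $m$ hidden neurons compute exactly the concepts
\begin{equation}\label{eq:bnn}
f(x)=\mathbf 1\Big[\sum_{l=1}^m\varepsilon_l\,y_{a_l,\tau_l}(x)>\beta\Big],\qquad \varepsilon_l\in\{-1,0,1\},\quad\beta\in\mathbb R.
\end{equation}

When every feature is fed twice, its two weights add up to $-2$, $0$ or $2$. Any term or clause is then a single neuron, and \eqref{eq:vote} gives the middle column of Table~\ref{tab}.

\begin{example}
On duplicated inputs, the clause $x_1\vee x_2$ of Example~\ref{ex:run} is the neuron with weights $(1,1,1,1,1,-1,1,-1)$ and bias $1$. On the four original inputs, it is not a neuron. The formula can still be computed with seven neurons, using a ball of radius $0$ for each negative instance.
\end{example}

\section{Translations as Approximation Problems}\label{sec:approx}

We now define the quantity under study and an analytic substitute for it.

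\begin{definition}[Width]
For a concept $f$ over $n$ features, $\wid(f)$ is the least number of hidden neurons in a two-block BNN that computes $f$ with each feature fed once.
\end{definition}

By \eqref{eq:bnn}, a concept and its negation have the same width. Fixing a feature cannot increase the width, because the fixed input is absorbed by the biases.

\begin{definition}[Cost]
A real function $F$ \emph{separates} $f$ if $F(x)\ge1$ whenever $f(x)=1$ and $F(x)\le-1$ whenever $f(x)=0$. The least norm of such a function is denoted by $\cost(f)$.
\end{definition}

\begin{lemma}\label{lem:cost}
Every non-constant concept $f$ over $n$ features satisfies
\[
\frac{\cost(f)}{4(n+1)}\le\wid(f)\le 2(n+1)^3\cost(f)^2 .
\]
\end{lemma}

\begin{proof}
Consider a representation \eqref{eq:bnn}, and call its sum $S$. Since $S$ takes integer values in $[-m,m]$ and $f$ is not constant, we may take $\beta$ to be a half-integer with $|\beta|<m$. Then $F=2(S-\beta)$ separates $f$. A function $g:\{0,\dots,n\}\to[-1,1]$ has a discrete Fourier expansion with $n+1$ coefficients, each of modulus at most $1$. Hence $\norm{y_{a,\tau}}\le n+1$, and $\norm F\le 2m(n+1)+2m\le4(n+1)m$.

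Conversely, let $F$ separate $f$ with $\norm F=\cost(f)$. Take real parts in an optimal expansion of $F$. This gives $F(x)=\sum_l|c_l|\,g_l(\Delta(x,a_l))$, where each $g_l$ has values in $[-1,1]$. For any such $g$,
\[
g(\Delta(x,a))=\frac{g(0)+g(n)}2\,y_{a,n}(x)+\sum_{\tau=0}^{n-1}\frac{g(\tau)-g(\tau+1)}2\,y_{a,\tau}(x).
\]
Thus $F/\Lambda$ is the mean of a random signed neuron $\pm y_{a,\tau}$, for some $\Lambda$ with $1\le\Lambda\le(n+1)\norm F$. Draw $m=\lceil2n\Lambda^2\rceil$ such neurons independently. By Hoeffding's inequality, their sum fails to have the sign of $F(x)$ with probability at most $e^{-n}<2^{-n}$. So some draw is correct for all $x$.
\end{proof}

\section{On the Width of Translations}\label{sec:results}

The next two propositions are the main results. In both, $n$ exceeds an absolute constant. The constants hidden in the two displayed bounds are absolute as well.

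\begin{proposition}\label{prop:cnf}
Let $n\le s\le2^n$. The largest width of a \cnf\ formula over $n$ features with at most $s$ clauses is
\[
\exp\big(\Theta(n^{1/3}\log^{2/3}s)\big),
\]
and the lower bound holds for a monotone formula. The same bound holds for \dnf\ formulae with at most $s$ terms and, if $s\ge n^2$, for random forests with at most $s$ leaves.
\end{proposition}

\begin{proposition}\label{prop:dt}
Let $r\in[n]$. The largest width of a decision tree over $n$ features with at most $(en/r)^r$ leaves is
\[
\exp\big(\Theta(n^{1/3}r^{2/3})\big).
\]
In particular, for each fixed $c\ge1$, the largest width of a tree with at most $n^c$ leaves is $\exp(\Theta(n^{1/3}))$. This last lower bound holds for a comb with at most $n$ leaves.
\end{proposition}

We prove them together, in four parts. The first part shows that a function of small norm which changes sharply somewhere must be much larger somewhere else. The second part iterates this fact to obtain the lower bounds. The third part builds approximations of terms that have small norm. The fourth part derives the upper bounds from them.

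\subsection*{First part: sharp changes force growth}

Fix integers $d\ge8$ and $r\ge1$, and put
\[
K=2^{12},\qquad w=Kd^2,\qquad p=512K^2d^3,\qquad C=2K+512K^2 .
\]
We use $Crd^3$ features. Among them, $rp$ are called \emph{idle}. The others are split into sets $R_{j,k,b}$ of size $w$, called \emph{rails}. Rails are indexed by a \emph{group} $j\in[r]$, a \emph{level} $k\in[d]$ and a \emph{side} $b\in\B$. A rail is \emph{zero} when all its features are $0$.

A \emph{test} on a set $Y$ of features is a real function $\psi$ on $\B^Y$. It acts on functions by $\psi(G)=\sum_y\psi(y)G(y)$. We put
\[
\mass(\psi)=\sum_y|\psi(y)|,\qquad
\corr(\psi)=\max_{a\in\B^Y,\ |\theta|\le\pi}\cos^p(\theta/2)\,|\psi(\chi_{a,\theta})| .
\]
Clearly $\corr(\psi)\le\mass(\psi)$. The factor $\cos^p(\theta/2)$ is what an atom loses when it is averaged over $p$ idle features, since $|1+e^{\ii\theta}|/2=\cos(\theta/2)$. On a single rail, $U_u$ denotes the uniform distribution on the vectors with exactly $u$ ones.

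\begin{lemma}\label{lem:rail}
On a rail, $U_0-U_1=\eta+\nu$ for two tests such that $\corr(\eta)\le3e^{-d}$, $\mass(\nu)\le1/384$, and $\nu$ vanishes at the zero vector.
\end{lemma}

\begin{proof}
Let $Z=\{0,1\}\cup\{Kl^2:l\in[d-1]\}$, a set of $d+1$ integers in $[0,w]$. For $u\in Z$, let $\eta_u$ be proportional to $1/\prod_{u'\in Z\setminus\{u\}}(u-u')$, scaled so that $\eta_0=1$. Up to scaling, these are the coefficients of a divided difference of order $d$. Hence $\sum_u\eta_uP(u)=0$ for every polynomial $P$ of degree less than $d$. Define $\eta=\sum_u\eta_uU_u$ and $\nu=U_0-U_1-\eta$.

For $l\in[d-1]$ we have $\prod_{l'\in[d-1]\setminus\{l\}}|l^2-l'^2|=(d-1-l)!\,(d-1+l)!/(2l^2)$. Therefore
\[
|\eta_{Kl^2}|=\frac{2}{Kl^2-1}\cdot\frac{((d-1)!)^2}{(d-1-l)!\,(d-1+l)!}\le\frac2{(K-1)l^2}.
\]
These numbers sum to at most $4/(K-1)$. Since $\sum_u\eta_u=0$, we also get $|1+\eta_1|\le4/(K-1)$. Thus $\nu$ is a combination of the $U_u$ with $u\ge1$, and $\mass(\nu)\le8/(K-1)\le1/384$. In particular $\mass(\eta)\le3$.

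A monomial in $k$ distinct features has mean $\binom uk/\binom wk$ under $U_u$, which is a polynomial of degree $k$ in $u$. So $\eta$ annihilates all polynomials of degree less than $d$ on the rail. Given an atom $\chi_{a,\theta}$, we distinguish two cases.
\begin{itemize}
\item Suppose $|\theta|\le1/(8Kd)$. The function $\Delta(\cdot,a)$ is affine, with values in $[0,w]$. By Taylor's formula, the atom differs from a polynomial of degree less than $d$ by at most $(|\theta|w)^d/d!\le(e/8)^d\le e^{-d}$. Hence $|\eta(\chi_{a,\theta})|\le3e^{-d}$.
\item Suppose $1/(8Kd)<|\theta|\le\pi$. Then $\cos^p(\theta/2)\le e^{-p\theta^2/8}\le e^{-d}$, while $|\eta(\chi_{a,\theta})|\le3$.\qedhere
\end{itemize}
\end{proof}

A test $D$ is said to be \emph{admissible with remainder} $\nu'$ if
\[
\mass(D)\le2,\qquad\mass(\nu')\le1/192,\qquad\corr(D-\nu')\le6e^{-d}.
\]
Lemma~\ref{lem:rail} provides two such tests.
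\begin{itemize}
\item[(A)] On one rail, $U_0-U_1$ is admissible with remainder $\nu$.
\item[(B)] On two rails, the test
\[
U_0\otimes U_1-U_1\otimes U_0=(U_0-U_1)\otimes U_1-U_1\otimes(U_0-U_1)
\]
is admissible with remainder $\nu\otimes U_1-U_1\otimes\nu$. Indeed, atoms factor over the two rails, so $\corr(\eta\otimes U_1)$ and $\corr(U_1\otimes\eta)$ are at most $\corr(\eta)$. On the support of this remainder, neither rail is zero.
\end{itemize}

\begin{lemma}\label{lem:growth}
Let $F$ be a real function of the $Crd^3$ features with $\norm F\le\frac12e^{dr/4}$. Let $Y_1,\dots,Y_r$ be disjoint sets of non-idle features. Let $G(y_1,\dots,y_r)$ be the mean of $F$ when each $Y_j$ is set to $y_j$, the idle features are uniform, and the remaining features follow some fixed distribution, independently of the idle ones. For each $j$, let $D_j$ be an admissible test on $Y_j$ with remainder $\nu_j$. Suppose that
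\[
|(D_1\otimes\dots\otimes D_r)(G)|\ge M\ge1 .
\]
Then there is a point $y$ such that $|G(y)|\ge2^rM$ and $\nu_j(y_j)\ne0$ for at least one $j$.
\end{lemma}

\begin{proof}
Averaging turns an atom of frequency $\theta$ into a product of atoms of frequency $\theta$ on $Y_1,\dots,Y_r$, times a scalar of modulus at most $\cos^{rp}(\theta/2)$. Consequently, for any tests $\psi_j$ on $Y_j$,
\begin{equation}\label{eq:tensor}
|(\psi_1\otimes\dots\otimes\psi_r)(G)|\le\norm F\prod_{j=1}^r\corr(\psi_j).
\end{equation}
Write $D_j=\eta_j+\nu_j$, so that $\mass(\eta_j)\le3$, and expand $D_1\otimes\dots\otimes D_r$ into $2^r$ products.

First take the products with at least $r/2$ factors $\eta_j$. By \eqref{eq:tensor} and since $d\ge8$, their total contribution has absolute value at most
\[
2^r(6e^{-d})^{r/2}\norm F=(24e^{-d})^{r/2}\norm F\le e^{-dr/4}\norm F\le\tfrac12 .
\]
The other products add up to a test $\psi$ with $|\psi(G)|\ge M-\frac12\ge M/2$. Each of them has more than $r/2$ factors $\nu_j$, so $\mass(\psi)\le2^r(3/192)^{r/2}=4^{-r}$. Some $y$ in the support of $\psi$ therefore satisfies $|G(y)|\ge4^rM/2\ge2^rM$. At every point of that support, some $\nu_j(y_j)$ is nonzero.
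\end{proof}

\subsection*{Second part: the lower bounds}

We define two concepts on the same $Crd^3$ features. Neither depends on the idle ones.

\begin{itemize}
\item \textbf{The tree.} Order the rails of group $j$ lexicographically by level and side. Let $\varphi_j(x)$ be the side of the last rail of that group which is not zero, and let $\varphi_j(x)=0$ if there is none. Put
\[
f_T=\varphi_1\oplus\dots\oplus\varphi_r .
\]
A comb with $2dw+1$ leaves computes $\varphi_j$: it reads the features of the group backwards and stops at the first $1$. Stacking the $r$ combs gives a decision tree for $f_T$ with $(2dw+1)^r$ leaves.

\item \textbf{The formula.} Put
\[
f_D=\bigvee_{k\in[d]}\ \bigvee_{\substack{b\in\B^r\\ b_1+\dots+b_r\text{ odd}}}\ \bigwedge_{j\in[r]}\big(R_{j,k,b_j}\text{ is zero}\big).
\]
This is a \dnf\ formula with $d2^{r-1}$ terms, each made of $rw$ negative literals.
\end{itemize}

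\begin{example}
For $r=1$, the tree for $f_T$ is a single comb. The negation of $f_D$ is then a conjunction of $d$ clauses on disjoint features, that is, a larger version of Example~\ref{ex:run}.
\end{example}

\begin{lemma}\label{lem:hard}
Both $f_T$ and $f_D$ have cost greater than $\frac12e^{dr/4}$.
\end{lemma}

\begin{proof}
Suppose that $F$ separates one of them and that $\norm F\le\frac12e^{dr/4}$. Let $\bar F$ be the mean of $F$ over the idle features. It separates the same concept. We find a point at which $|\bar F|\ge2^{dr}$, which contradicts $|\bar F|\le\norm F$.

\smallskip
\emph{The tree.} For $k=0,\dots,d$, we construct an assignment $z_k$ of the rails such that all rails of level greater than $k$ are zero and $|\bar F(z_k)|\ge2^{kr}$. Let $z_0$ be the zero assignment.

Given $z_k$ with $k<d$, let $Y_j$ be the rail of group $j$, level $k+1$ and side $1-\varphi_j(z_k)$. Let $G$ be $\bar F$ with all other rails fixed as in $z_k$. Making $Y_j$ nonzero flips $\varphi_j$, and hence flips $f_T$. With test (A) on each $Y_j$,
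\[
(D_1\otimes\dots\otimes D_r)(G)=\sum_{b\in\B^r}(-1)^{b_1+\dots+b_r}(U_{b_1}\otimes\dots\otimes U_{b_r})(G).
\]
All summands have the same sign, and the one for $b=0$ equals $\bar F(z_k)$. Lemma~\ref{lem:growth}, with $M=2^{kr}$, gives a point $y$ with $|G(y)|\ge2^{(k+1)r}$. We obtain $z_{k+1}$ from $z_k$ by setting each $Y_j$ to $y_j$.

\smallskip
\emph{The formula.} Say that a level is \emph{at rest} if, independently in each group, its rail of side $0$ is zero and its rail of side $1$ is drawn from $U_1$. No term of a level at rest is satisfied. Let $F_k$ be the mean of $\bar F$ when the levels greater than $k$ are independently at rest. It is a function of the first $k$ levels, and $F_d=\bar F$.

For $k=0,\dots,d$, we construct an assignment $z_k$ of the first $k$ levels that satisfies none of their terms and has $F_k(z_k)\le-2^{kr}$. The empty assignment serves as $z_0$.

Given $z_k$ with $k<d$, let $Y_j=R_{j,k+1,0}\cup R_{j,k+1,1}$ and $G(y)=F_{k+1}(z_k,y)$. Use test (B) on each $Y_j$. Then $D_1\otimes\dots\otimes D_r=\sum_{b\in\B^r}(-1)^{b_1+\dots+b_r}\mu_b$, where $\mu_b$ is the distribution in which each $R_{j,k+1,b_j}$ is zero and each $R_{j,k+1,1-b_j}$ is drawn from $U_1$. Under $\mu_b$, a term of level $k+1$ is satisfied exactly when $b_1+\dots+b_r$ is odd. All the numbers $(-1)^{b_1+\dots+b_r}\mu_b(G)$ are therefore negative, and the one for $b=0$ equals $F_k(z_k)$.

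Lemma~\ref{lem:growth} gives a point $y$ with $|G(y)|\ge2^{(k+1)r}$ at which, in some group, neither rail is zero. Such a point satisfies no term of level $k+1$, so $G(y)$ is negative. We put $z_{k+1}=(z_k,y)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Propositions~\ref{prop:cnf} and~\ref{prop:dt}]
Let $r_0=\lfloor n/(512C)\rfloor$. For $r\in[r_0]$, take $d=\lfloor(n/(Cr))^{1/3}\rfloor$, which is at least $8$. We regard $f_T$ and $f_D$ as concepts over $n$ features. After fixing the $n-Crd^3$ unused features, Lemmas~\ref{lem:cost} and~\ref{lem:hard} show that both have width at least
\[
\frac{e^{dr/4}}{8(n+1)}=\exp\big(\Omega(n^{1/3}r^{2/3})\big).
\]

The tree for $f_T$ has at most $(Cd^3)^r\le(n/r)^r$ leaves. This gives the lower bound of Proposition~\ref{prop:dt} for $r\le r_0$, including the statement on combs. For $r>r_0$ we use the tree for $r_0$. This suffices because $r_0=\Omega(n)$ and $(en/r)^r$ increases with $r$ on $[1,n]$.

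For Proposition~\ref{prop:cnf}, take $r=\min\{r_0,\lfloor\frac12\log s\rfloor\}$, which is $\Omega(\log s)$. Then $f_D$ has at most $n^{1/3}\sqrt s\le s$ terms, and its negation is a monotone \cnf\ formula of the same width. As in \cite{Audemard}, a \cnf\ formula with $m$ clauses is computed by a forest made of one comb per clause and $m-1$ trees equal to $0$. Here this forest has at most $d2^{r-1}(rw+2)\le2^rn$ leaves, which is at most $s$ when $s\ge n^2$.
\end{proof}

The lower bound for formulae also holds for concepts without irrelevant features. With one more feature $x_0$ and one more term, the concept $(\overline{x}_0\wedge f_D)\vee(x_0\wedge x_1\wedge\dots\wedge x_n)$ depends on every feature, and setting $x_0=0$ gives back $f_D$.

\subsection*{Third part: approximating a term with low frequencies}

We want to replace a term $\ind{u_t(x)=0}$ by $h(u_t(x))$, where $h$ is a superposition of exponentials $e^{\ii\theta u}$. Removing the influence of the features outside $t$ costs a factor $e^{O(n\theta^2)}$ at frequency $\theta$, so we keep to frequencies of order $\sigma\ll1$. Such a function can still fall from $1$ to almost $0$ between $u=0$ and $u=1$, if it is allowed to reach size $e^{O(1/\sigma)}$ at negative arguments. Those arguments never occur. Balancing $n\sigma^2$ against $1/\sigma$ gives the exponent $n^{1/3}$.

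\begin{lemma}\label{lem:term}
Let $\rho\ge1$ be an integer and let $0<\sigma\le\frac12$. There is a function $h:\mathbb N\to\mathbb C$ with the following properties.
\begin{enumerate}
\item $h(0)=1$, $h(1)=\dots=h(\rho)=0$, and $|h(u)|\le\big(40(u/\rho)^3\big)^{-\rho}$ for $u>\rho$.
\item For all terms $t,t'$ on disjoint subsets of $n$ features,
\[
\norm{t'\cdot h(u_t)}\le(2/\sigma)^{|t'|}\exp\big(O(\rho/\sigma+n\sigma^2)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\mathbb C$, put $v=u/\rho$ and
\[
H(u)=\prod_{l=1}^{\rho}\Big(1-\frac ul\Big)\cdot\Big(\frac{\sin z}{z}\Big)^{8\rho},\qquad\text{where } z^2=\Big(\frac{\sigma v}8\Big)^2+4v .
\]
Since $\sin z/z$ is an entire function of $z^2$, the function $H$ is entire. It satisfies $H(0)=1$ and $H(1)=\dots=H(\rho)=0$. The product over $l$ has modulus at most $(\rho+|u|)^\rho/\rho!\le(e(1+|v|))^\rho$. Moreover $|\sin z/z|\le e^{|z|}$ and $|z|\le\sigma|v|/8+2\sqrt{|v|}$. Hence $|H(u)|=O(e^{(\sigma+\varepsilon)|u|})$ for every $\varepsilon>0$.

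We next bound $H$ on the real line.
\begin{itemize}
\item If $v\ge1$ or $v\le-512/\sigma^2$, then $z^2\ge4|v|$. So $z$ is real and
\begin{equation}\label{eq:decay}
|H(u)|\le\Big(\frac{2e|v|}{256v^4}\Big)^\rho\le(40|v|^3)^{-\rho}.
\end{equation}
\item For every real $v$ we have $z^2\ge-256/\sigma^2$. So $z$ is either real, or imaginary with modulus at most $16/\sigma$. In both cases $|\sin z/z|\le e^{16/\sigma}$. For $-512/\sigma^2\le v\le1$, this gives $|H(u)|\le(513e/\sigma^2)^\rho e^{128\rho/\sigma}$.
\end{itemize}
Thus $H$ is bounded on $\mathbb R$ and $\int_{\mathbb R}|H|\le e^{O(\rho/\sigma)}$. Define $h(u)=e^{2\ii\sigma u}H(u)$. Property~1 follows from \eqref{eq:decay}. By the Paley--Wiener theorem,
\begin{equation}\label{eq:spectrum}
h(u)=\int_\sigma^{3\sigma}\widehat H(\theta-2\sigma)\,e^{\ii\theta u}\,d\theta,\qquad\text{with }|\widehat H|\le e^{O(\rho/\sigma)} .
\end{equation}

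Fix $\theta\in[\sigma,3\sigma]$, so that $\theta<\pi/2$. Put $\omega=e^{\ii\theta}$ and $\alpha_b(x_j)=\omega^{\ind{x_j\ne b}}$. The function $t'(x)e^{\ii\theta u_t(x)}$ is a product with one factor per feature. We write each factor as a combination of $\alpha_0$ and $\alpha_1$.
\begin{itemize}
\item If $t$ requires $x_j=b$, the factor is $\alpha_b$.
\item If $t'$ requires $x_j=b$, the factor is $\ind{x_j=b}=(\alpha_b-\omega\alpha_{1-b})/(1-\omega^2)$. The moduli of the coefficients sum to $1/\sin\theta\le2/\sigma$.
\item Otherwise, the factor is $1=(\alpha_0+\alpha_1)/(1+\omega)$. The moduli of the coefficients sum to $1/\cos(\theta/2)\le e^{\theta^2/4}$.
\end{itemize}
Expanding the product gives a combination of atoms of frequency $\theta$. Hence $\norm{t'\cdot e^{\ii\theta u_t}}\le(2/\sigma)^{|t'|}e^{9n\sigma^2/4}$. Property~2 follows from \eqref{eq:spectrum} and the triangle inequality.
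\end{proof}

\subsection*{Fourth part: the upper bounds}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:cnf}]
Negation preserves width, so it suffices to treat the concepts \eqref{eq:vote}. Apply Lemma~\ref{lem:term} with $\rho=\lceil\log s\rceil\le n$, with $\sigma=\frac12(\rho/n)^{1/3}$, and with $t'$ empty. The function $S=\re\sum_lh(u_{t_l})$ differs from $\sum_lt_l$ by at most $s\cdot40^{-\rho}\le1/20$ at every point. Hence $4(S-\beta)$ separates $f$. The quantities $\rho/\sigma$, $n\sigma^2$ and $\log s$ are all $O(n^{1/3}\rho^{2/3})$, so this function has norm $\exp(O(n^{1/3}\log^{2/3}s))$. Lemma~\ref{lem:cost} gives the bound on the width.
\end{proof}

For decision trees we can do better, because few leaves contribute errors at any one instance.

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:dt}]
Put $\kappa=n/r\ge1$ and $Q=2\kappa^{1/6}$. Let $T$ be a tree with $s\le(e\kappa)^r$ leaves. Call an internal node \emph{lopsided} if one of its children has less than a $1/Q$ fraction of its leaves. The edge to that child is \emph{light}, and the other edge is \emph{heavy}. The remaining internal nodes, and the edges leaving them, are \emph{balanced}.

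A light edge divides the number of leaves by more than $Q$. A balanced edge multiplies it by at most $1-1/Q$. So a path has at most $\ln s/\ln Q\le6r$ light edges, and at most $Q\ln s\le2r\kappa^{1/6}(1+\ln\kappa)$ balanced edges.

For a leaf $\lambda$, let $t_\lambda$ be the term formed by the heavy edges of its path, and let $t'_\lambda$ be the term formed by the other edges. Apply Lemma~\ref{lem:term} with $\rho=6r$ and $\sigma=\frac12\kappa^{-1/3}$. With sums ranging over the leaves labeled $1$, we compare
\[
T(x)=\sum_\lambda t'_\lambda(x)\,\ind{u_{t_\lambda}(x)=0}
\qquad\text{and}\qquad
S(x)=\re\sum_\lambda t'_\lambda(x)\,h(u_{t_\lambda}(x)).
\]

Fix $x$ and $u>\rho$. We count the leaves $\lambda$ with $t'_\lambda(x)=1$ and $u_{t_\lambda}(x)=u$. The path to such a leaf agrees with $x$ at every balanced node, and at every lopsided node where $x$ selects the heavy edge. At a node where $x$ selects the light edge, the path either agrees with $x$, which happens at most $\rho$ times, or disagrees, which happens exactly $u$ times. The sequence of these choices determines the leaf. The number of such leaves is therefore at most
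\[
\sum_{l=0}^{\rho}\binom{u+l}{l}=\binom{u+\rho+1}{\rho}\le\Big(\frac{2eu}\rho\Big)^{\rho}.
\]
By Property~1 of Lemma~\ref{lem:term},
\[
|S(x)-T(x)|\le\sum_{u>\rho}\Big(\frac{2e}{40(u/\rho)^2}\Big)^{\rho}\le7^{-\rho}\sum_{u>\rho}\frac{\rho^2}{u^2}\le\rho\,7^{-\rho}\le\frac17 .
\]
Hence $4S-2$ separates $T$. By Property~2, the logarithm of its norm is
\[
O\Big(\ln s+r\kappa^{1/6}(1+\ln\kappa)\ln(2/\sigma)+\rho/\sigma+n\sigma^2\Big)=O(r\kappa^{1/3})=O(n^{1/3}r^{2/3}),
\]
where we used $(1+\ln\kappa)^2=O(\kappa^{1/6})$. Lemma~\ref{lem:cost} gives the bound on the width. For trees with at most $n^c$ leaves and $n$ large, take $r=\lceil c\rceil+1$.
\end{proof}

\subsection*{Consequences and related work}

We can now say how much duplication a two-block translation needs, and what can replace it.

\begin{proposition}\label{prop:dup}
Consider translations of \cnf\ formulae over $n$ features into BNNs.
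\begin{enumerate}
\item Suppose that $q\ge\log n$ of the features are fed once, and the others any number of times. For $n$ large, some formula with at most $n$ clauses requires $\exp(\Omega(q^{1/3}\log^{2/3}n))$ hidden neurons in a two-block BNN. A polynomial bound therefore forces $q=O(\log n)$.
\item If $q$ features are fed once and the others twice, every formula with $s$ clauses is computed by a two-block BNN with at most $2^qs$ hidden neurons.
\item If every feature is fed once, an equivalent three-block BNN can be built in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, note that $q\le n\le2^q$. Take the hard formula of Proposition~\ref{prop:cnf} over the $q$ unrepeated features, with $s=n$. Fixing the other features in a network for this formula leaves a two-block BNN in which every feature is fed once.

For the second item, discard the valid clauses. Replace each remaining clause by an equivalent set of at most $2^q$ clauses that mention all $q$ unrepeated features. A new clause omits only duplicated features, whose copies can receive opposite weights. It is thus a single neuron, and the output block takes the conjunction.

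For the third item, observe that $\sum_{\tau=0}^{n-1}y_{a,\tau}(x)=n-2\Delta(x,a)$. If $e_j$ denotes the $j$th unit vector, then
\[
\sum_{\tau=0}^{n-1}\big(y_{e_j,\tau}(x)-y_{0,\tau}(x)\big)=2(2x_j-1).
\]
So there is a bundle of $2n$ neurons whose outputs sum to $2(2x_j-1)$. Let the first block contain two such bundles per feature. Append the two-block network of the second item with $q=0$, with each input copy replaced by a bundle. All neurons of a bundle inherit the weight of that copy, and the thresholds of the clause neurons are doubled.
\end{proof}

The third item shows that the {\sf NP}-hardness results of \cite{Audemard} hold for BNNs over the original features, since their reductions to \cnf\ classifiers can be composed with an equivalence-preserving translation. By Proposition~\ref{prop:cnf}, three is the least number of blocks for which all \cnf\ formulae admit such a polynomial translation.

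The closest work on expressiveness is that of Yayla et al.\ \cite{Yayla}, who show that fully connected BNNs with one hidden layer are universal on binary inputs. De Colnet and Marquis \cite{dCM} chart the polynomial translations between whole families of classifiers, whereas we fix the number of blocks. Exponential lower bounds for depth-two majority circuits are known for functions with small depth-three circuits \cite{BVW,SherstovMaj}. Those bounds survive the duplication of inputs, so the method behind them cannot apply to \cnf\ formulae or decision trees. The exponent $1/3$ also governs the degree of polynomials that sign-represent \dnf\ formulae \cite{MP,KS}. Our results do not follow directly from those degree bounds. A single neuron can have high degree, and a BNN cannot use large coefficients in its output block.

Several ingredients of the proofs come from the literature on threshold circuits and polynomial approximation. The sampling step of Lemma~\ref{lem:cost} is standard \cite{BS}. For $r=1$, the concept $f_T$ is a block version of Beigel's ODD-MAX-BIT \cite{Beigel}, and $f_D$ is, up to negation, the function of Minsky and Papert \cite{MP}, to whom symmetrization is also due. The level-by-level growth argument is Beigel's; see also \cite{KP}. The test $\eta$ is a variant of \v{S}palek's dual polynomial for OR \cite{Spalek}. Taking parities of copies to gain a factor $r^{2/3}$ appears in \cite{OS}, and the splitting in Lemma~\ref{lem:growth} is in the spirit of \cite{SherstovDP}.

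On the side of the upper bounds, placing zeros at $1,\dots,\rho$ is the usual way to approximate a conjunction with small error \cite{KLS}. The function $H$ is modeled on the transform of the Kaiser window \cite{Kaiser}, and its behavior is an instance of superoscillation \cite{Berry}. The use of heavy edges resembles the guessing technique of \cite{LinLin}.

\section{Conclusion}\label{sec:concl}

We have measured what the duplication of inputs contributes to the translation of \cnf\ formulae into two-block BNNs. With duplication, one neuron per clause is enough. Without it, the worst-case width is $\exp(\Theta(n^{1/3}\log^{2/3}s))$ for $s$ clauses, $n\le s\le2^n$, and $\exp(\Theta(n^{1/3}))$ for polynomial-size decision trees. Among polynomial two-block translations that repeat inputs, the one of \cite{Audemard} can thus be spared the duplication of $O(\log n)$ features and no more.

Some questions remain open. Our lower bounds use the fact that the output weights are bounded. With arbitrary real output weights, a comb becomes easy, because it is a linear threshold function and each feature is a sum of $2n$ neurons. We do not know whether \cnf\ formulae remain hard in that model. Our constants are also large, so the results say little about networks with a few hundred inputs. Finding the exact constant in the exponent, even for combs, would show at what size the cost of ignoring a feature starts to matter.

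\begin{thebibliography}{99}\small

\bibitem{Audemard} G.~Audemard, S.~Bellart, L.~Bounia, F.~Koriche, J.-M.~Lagniez, P.~Marquis. On the computational intelligibility of Boolean classifiers. In \emph{KR}, 2021. arXiv:2104.06172.

\bibitem{Beigel} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity} 4, 1994.

\bibitem{Berry} M.~V.~Berry. Faster than Fourier. In \emph{Quantum Coherence and Reality}. World Scientific, 1994.

\bibitem{BS} J.~Bruck, R.~Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. \emph{SIAM J. Comput.} 21, 1992.

\bibitem{BVW} H.~Buhrman, N.~Vereshchagin, R.~de Wolf. On computation and communication with small bias. In \emph{CCC}, 2007.

\bibitem{dCM} A.~de Colnet, P.~Marquis. On translations between ML models for XAI purposes. In \emph{IJCAI}, 2023.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

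\bibitem{Hubara} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv, Y.~Bengio. Binarized neural networks. In \emph{NIPS}, 2016.

\bibitem{KLS} J.~Kahn, N.~Linial, A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 1996.

\bibitem{Kaiser} J.~F.~Kaiser, R.~W.~Schafer. On the use of the $I_0$-sinh window for spectrum analysis. \emph{IEEE Trans. Acoust. Speech Signal Process.} 28, 1980.

\bibitem{KS} A.~Klivans, R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.} 68, 2004.

\bibitem{KP} M.~Krause, P.~Pudl\'ak. Computing Boolean functions by polynomials and threshold circuits. \emph{Computational Complexity} 7, 1998.

\bibitem{LinLin} C.~Y.-Y.~Lin, H.-H.~Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory of Computing} 12, 2016.

\bibitem{MP} M.~Minsky, S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

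\bibitem{OS} R.~O'Donnell, R.~Servedio. New degree bounds for polynomial threshold functions. \emph{Combinatorica} 30, 2010.

\bibitem{PW} R.~Paley, N.~Wiener. \emph{Fourier Transforms in the Complex Domain}. AMS, 1934.

\bibitem{SherstovMaj} A.~Sherstov. Separating $AC^0$ from depth-2 majority circuits. \emph{SIAM J. Comput.} 38, 2009.

\bibitem{SherstovDP} A.~Sherstov. Strong direct product theorems for quantum communication and query complexity. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{Yayla} M.~Yayla, M.~G\"unzel, B.~Ramosaj, J.-J.~Chen. Universal approximation theorems of fully connected binarized neural networks. arXiv:2102.02631, 2021.

\end{thebibliography}

\end{document}
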